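# The price of not knowing the prior in Bayesian nonparametric classification of trait allocations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian nonparametric (BNP) classifiers for trait allocations, such as documents over an unbounded vocabulary, require the choice of a prior. We determine how closely the best possible choice can be matched from the data. Consider a fixed number $g$ of equally likely classes with $n$ training observations each. Traits are conditionally independent, with a known Bernoulli, Poisson or negative-Binomial score distribution, and an observation has expected total level at most $W$. The benchmark is the best label-invariant classifier for the true population or, equivalently, the Bayes classifier under the best prior with i.i.d. labels. We prove that, up to powers of $\log(nW)$, the minimax excess error over this benchmark is
$$\min\{1,\;(W^{(g-1)/2}/n)^{1/(g+1)}\},$$
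with one exception: for two classes and Bernoulli or negative-Binomial scores, the rate saturates at $n^{-1/4}$ as $W$ grows. Nothing is assumed about the number of traits or the decay of their frequencies. The rate is attained by a modified naive Bayes rule that learns a joint prior for the classes. Joint modeling is necessary: rules that score each class separately have worst-case excess error bounded away from zero, whatever priors they use.

## 1 Introduction

In a trait allocation, each observation displays finitely many traits from an unbounded collection, each with a positive level of association (Campbell et al., 2018). Text is the leading example: traits are words, and levels are word counts. BNP inference places a prior on the frequencies of all traits, seen and unseen. Completely random measures (CRMs) are the standard choice (James, 2017). The rigidity of their predictions has motivated scaled processes (Camerlenghi et al., 2024), hierarchical CRMs (Masoero et al., 2018), and the transform-scaled process (T-SP) priors of Beraha and Favaro (2023).

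Beraha and Favaro (2023) support T-SP priors with a text classification experiment. Following Zhou et al. (2016), they fit one prior to each class and assign a new document to the class with the largest predictive probability. Replacing a Gamma process by a Stable T-SP raises the test accuracy from about 83% to 88%. They also suggest that a joint prior across classes would be better founded. This raises two questions. Can one procedure do as well as every prior, including one tailored to the true population? And must it model the classes jointly?

### 1.1 Our contributions

We answer both questions for the Bernoulli, Poisson and negative-Binomial trait processes, with a known score distribution and balanced classes. The regret of a classifier is its error minus that of the best label-invariant classifier for the true population. Theorem 2.1 determines the minimax regret up to logarithmic factors, for every fixed number $g$ of classes and every expected document length $W$.

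On a polynomial scale, the best prior can be matched precisely when the number of training documents exceeds $W^{(g-1)/2}$. The exception is two classes with Bernoulli or negative-Binomial scores, where a power of $\log W$ documents suffices. Theorem 2.3 shows that scoring each class separately incurs a constant worst-case regret as $n\to\infty$, even when $W=1$.

The main difficulty is that the benchmark combines evidence from all the words of a document, through a posterior under which those words are dependent. We approximate its predictive distribution locally in the space of training counts. Adding up the local errors would lose a polynomial factor. We remove this factor by showing that errors spread over many values of the word-level likelihood ratio come with a correspondingly small probability that the decision is close.

### 1.2 Related works

The benchmark originates in compound decision theory (Robbins, 1951; Greenshtein and Ritov, 2009). The closest results concern two classes and i.i.d. symbols. For a single test symbol, Acharya et al. (2013) bound the regret between $n^{-1/3}$ and $n^{-1/5}$, up to logarithms. For test and training sequences of equal length $n$, Acharya et al. (2012) ask how long the sequences must be to match the benchmark's accuracy at length $n$, and obtain exponents between $7/6$ and $3/2$. We consider whole documents and any fixed number of classes, and we give the classifier the same data as the benchmark. Our lower bound adapts their device of randomly perturbing symbols that can be recognized from their frequencies.

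For estimating one distribution under Kullback–Leibler loss, Orlitsky and Suresh (2015) introduced the analogous regret. Han et al. (2025) attain its optimal order, up to logarithms, by nonparametric maximum likelihood. From the latter we borrow the passage through a separable oracle and the use of an auxiliary noisy observation; see also Han and Niles-Weed (2024) on permutation mixtures. Lemma A.2 below is a version, for entire predictive distributions, of the inequalities between regret and Hellinger distance that go back to Jiang and Zhang (2009). See Favaro and Fortini (2026) for multivariate Poisson means.

### 1.3 Organization of the paper

Section 2 defines the regret and states the results. Section 3 constructs the classifier, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2 The regret of BNP classifiers

Let $G(\cdot\,;s)$ be a score distribution with mean $s$ and variance $V(s)=s+\kappa s^2$. We consider the Bernoulli distribution ($\kappa=-1$, $s\le1$), the Poisson distribution ($\kappa=0$), and the negative-Binomial distribution with fixed shape $r>0$ ($\kappa=1/r$).

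A population is a vector $\mu=(\mu_1,\dots,\mu_g)$ of measures $\mu_j=\sum_{k\ge1}s_{j,k}\delta_{w_k}$, with distinct labels $w_k$. Under the trait process $\mathrm{TrP}(G,\mu_j)$, the traits $w_k$ receive independent levels with distributions $G(\cdot\,;s_{j,k})$. For $Y$ uniform on $\{1,\dots,g\}$, we observe, independently,
$$Z_{j,i}\sim\mathrm{TrP}(G,\mu_j)\quad(j\le g,\ i\le n),\qquad Z^*\mid Y\sim\mathrm{TrP}(G,\mu_Y).$$
A classifier $\phi$ guesses $Y$ from these data, with error probability $\mathrm{Err}(\phi,\mu)$. We write $\mathcal S_W$ for the set of populations with $\sum_k s_{j,k}\le W$ for every $j$.

### 2.1 A review of BNP classifiers

The *column* of a trait is the vector of its $gn+1$ levels. The trait allocation is the multiset of nonzero columns. A classifier is *label-invariant* if it depends on the data only through this multiset.

A prior on $\mu$ has *i.i.d. labels* if the $w_k$ are i.i.d. from a nonatomic distribution, independently of the jumps. Homogeneous multivariate CRMs, hierarchical CRMs and hierarchical T-SPs are of this kind, with or without hyperpriors on the law of the jumps. Under such a prior the labels carry no further information on $Y$, so the Bayes classifier can be taken to be label-invariant.

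The classifier of Beraha and Favaro (2023) is also label-invariant, but it has a more restrictive form. We call $\phi$ *class-by-class* if it maximizes scores $\Psi_1,\dots,\Psi_g$, with ties broken in a fixed order, where $\Psi_j$ is any function of the trait allocation of $(Z_{j,1},\dots,Z_{j,n},Z^*)$. Predictive probabilities with hyperparameters fitted within each class are scores of this form.

### 2.2 Minimax regret: definition and analysis

Let $\mathrm{Err}^*(\mu)$ be the infimum of $\mathrm{Err}(\phi,\mu)$ over label-invariant classifiers, and set
$$\mathrm{Reg}(\phi,\mu)=\mathrm{Err}(\phi,\mu)-\mathrm{Err}^*(\mu).$$
The infimum is attained by the Bayes classifier under the prior that fixes the true jumps and draws i.i.d. labels. Hence $\mathrm{Err}^*(\mu)$ is also the error of the best prior with i.i.d. labels, chosen with knowledge of $\mu$. Define
$$M=\begin{cases}(nW)^{\frac{g-1}{g+1}}&\text{if }\kappa=0,\\[2pt] \min\{(nW)^{\frac{g-1}{g+1}},\,n^{\frac{g-1}{2}}\}&\text{if }\kappa\ne0,\end{cases}\qquad\quad \varepsilon_{n,W}=\min\{1,\sqrt{M/n}\}.$$

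**Theorem 2.1.** *Fix $g\ge2$ and one of the three score distributions. There are positive constants $c,C,n_0$, depending only on $g$ and $\kappa$, such that the following holds for all $n\ge n_0$ and $W\ge1$.*

*i) For every integer $L\ge\log(nW)$, the label-invariant classifier $\phi_{n,L}$ of Section 3 satisfies*
$$\sup_{\mu\in\mathcal S_W}\mathrm{Reg}(\phi_{n,L},\mu)\le CL^C\,\varepsilon_{n,W}.$$

*ii) Every classifier $\phi$, label-invariant or not, satisfies*
$$\sup_{\mu\in\mathcal S_W}\mathrm{Reg}(\phi,\mu)\ge c\,(\log n)^{-(g-1)/4}\,\varepsilon_{n,W}.$$

The two parts are proved in Appendices A.4 and A.5. The classifier needs only an upper bound on $\log W$. It therefore also competes with a prior on data generated from that very prior.

**Corollary 2.2.** *In the setting of Theorem 2.1, let $\mu$ be drawn from a prior with i.i.d. labels such that $\overline W=\mathbb E\max\{1,\max_j\sum_ks_{j,k}\}$ is finite. The average error of $\phi_{n,\lceil3\log n\rceil}$ exceeds that of the Bayes classifier by at most $C(\log n)^C(\overline W^{(g-1)/2}/n)^{1/(g+1)}$.*

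No class-by-class rule has the guarantee of Theorem 2.1 i), even if its scores are chosen with knowledge of the population.

**Theorem 2.3.** *Fix $g\ge2$ and one of the three score distributions. There is $c>0$ such that, for every sufficiently large $n$, some $\mu\in\mathcal S_1$ satisfies $\mathrm{Reg}(\phi,\mu)\ge c$ for all class-by-class classifiers $\phi$.*

Both results are proved in Appendix A.6.

### 2.3 Examples

All rates in this subsection are up to powers of $\log(nW)$.

#### 2.3.1 Poisson distribution

This is the multinomial bag-of-words model with Poisson document lengths. With two classes the minimax regret is $\min\{1,W^{1/6}n^{-1/3}\}$, so the critical number of training documents is $\sqrt W$. With three classes the regret is $\min\{1,(W/n)^{1/4}\}$, and the critical number is $W$.

#### 2.3.2 Bernoulli and negative-Binomial distributions

For $g\ge3$ the rate equals the Poisson rate. For $g=2$ it is $W^{1/6}n^{-1/3}$ when $W\le\sqrt n$, and $n^{-1/4}$ when $W\ge\sqrt n$. The benchmark gains its advantage by recognizing words from their frequencies. Under these two distributions, $n$ documents distinguish only about $\sqrt n$ frequencies per class, which caps that advantage.

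## 3 A joint empirical Bayes classifier

From now on, constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $g$ and $\kappa$. We write $a\lesssim b$ for $a\le CL^Cb$. The symbol $\delta$ denotes a *negligible* quantity, meaning one bounded by $C_ae^{-aL}$ for every $a>0$. Set
$$T=L^{10},\qquad K=\lceil e^{6L}\rceil .$$
We assume $n\ge T^{10}$, since otherwise Theorem 2.1 i) holds for any classifier.

Pad the data with zero columns to obtain $K$ columns. Let $m_i=(m_{i,1},\dots,m_{i,g})$ collect the total training levels of column $i$ in the $g$ classes, and let $X_i$ be its level in $Z^*$.

### 3.1 Local priors

Define
$$z(s)=\sqrt n\int_0^s\frac{du}{2\sqrt{V(u)}},\qquad \sigma(s)=\sqrt{nV(s)},\qquad \eta(s)=\log\frac{s}{1+\kappa s}.$$
Divide the range of $z$ into the *end* piece $[0,T)$, its mirror image at the upper end in the Bernoulli case, and *regular* pieces with lengths in $[1,2]$. Each piece determines:

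- a *cell* $I$, consisting of the integers $m$ with $z(m/n)$ in the piece;
- a closed *window* $\Theta_I$, consisting of the $s$ with $z(s)$ within $L$ of the piece.

For a regular cell, let $s_I$ correspond to the midpoint of the piece, and write $\sigma_I=\sigma(s_I)$ and $\eta_I=\eta(s_I)$. We use only cells whose windows meet $[0,e^L]$. If another cell is occupied, or there are more than $K$ nonzero columns, the classifier returns class 1.

A *box* is a product $b=I_1\times\dots\times I_g$, with window $\Theta_b=\prod_j\Theta_{I_j}$. Let $G_n$ be the $n$-fold convolution of $G$, and let $G_I(m;s)=G_n(m;s)/G_n(I;s)$ for $m\in I$. Put $G_b(m;s)=\prod_jG_{I_j}(m_j;s_j)$. For a distribution $\pi$ on $\Theta_b$, set
$$f_\pi(m)=\int G_b(m;s)\,\pi(ds),\qquad p_{\pi,j}(x\mid m)=\frac{\int G(x;s_j)\,G_b(m;s)\,\pi(ds)}{f_\pi(m)} .$$

**Lemma 3.1.** *i) For each box $b$ there is a finite set $\mathcal N_b$ of distributions on $\Theta_b$, with $\log|\mathcal N_b|\lesssim1$, such that every $f_{\pi'}$ with $\pi'\in\mathcal N_b$ is positive, and every distribution $\pi$ on $\Theta_b$ satisfies $f_{\pi'}\ge(1-1/K)f_\pi$ for some $\pi'\in\mathcal N_b$.*

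*ii) For each regular cell $I$ there is $\psi_I:I\to\mathbb R$ with $|\psi_I-s_I|\lesssim\sigma_I/n$ and $|\sum_{m\in I}\psi_I(m)G_I(m;s)-s|\le\delta$ for all $s\in\Theta_I$.*

The proof is in Appendix A.2. Let $\hat\pi_b$ maximize $\prod_{i:\,m_i\in b}f_\pi(m_i)$ over $\mathcal N_b$, with ties broken in a fixed order. The fitted predictive distribution of class $j$ is
$$Q_j=\bigotimes_bQ_{j,b},\qquad Q_{j,b}=\bigotimes_{i:\,m_i\in b}p_{\hat\pi_b,j}(\cdot\mid m_i).$$

### 3.2 Comparing the classes

We describe the comparison of classes 1 and 2; other pairs are treated identically. Call a box *separated* if $I_1,I_2$ are regular and
$$\Delta_b:=|z(s_{I_1})-z(s_{I_2})|/\sqrt n\ \ge\ T/\sqrt n .$$
Let $N_b$ be the number of columns in $b$.

**Case (a): $\sum_{b\text{ separated}}N_b\min\{1,\Delta_b^2\}\ge L^2$.** Apply a likelihood ratio test with threshold one to the columns in separated boxes. As the two means of each column, use the endpoints of $\Theta_{I_1}$ and $\Theta_{I_2}$ that face each other.

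**Case (b): otherwise.** We compare $Q_1$ and $Q_2$ after correcting their intercepts. The correction uses the following grouping.

1. Set aside the boxes that are not separated or have $\Delta_b>1/10$. For Bernoulli scores, in each remaining box with $s_{I_1}>1/2$, replace $x,s,\eta,\psi$ by $1-x,1-s,-\eta,1-\psi$. Both windows then lie in $[0,2/3]$.
2. For each remaining box, round $\sigma_{I_1}$ and $\sigma_{I_2}$ down to powers of two. Call these its *scales*, and denote the smaller and larger by $\sigma_-$ and $\sigma_+$.
3. A *strip* consists of the boxes with the same ordered pair of scales and the same value of $\lfloor\sigma_-(\eta_{I_1}-\eta_{I_2})\rfloor$.
4. A *bundle* consists of the occupied strips with the same scales and the same integer part of $\log_2$ of their number of columns. There are $O(L^3)$ bundles. Set aside those with at most $L^3$ columns.

A remaining bundle $B$, with $N_B$ columns, is *sparse* if $N_B\sigma_+^2/n\le L^2$. For such a bundle let $S_B=\sum_{i\in B}X_i$. Let $\hat w_{j,B}$ be $\sum_{i\in B}\psi_{I_j}(m_{i,j})$, projected on the interval $[\sum_{i\in B}\min\Theta_{I_j},\sum_{i\in B}\max\Theta_{I_j}]$, where $I_j$ is the cell of $m_{i,j}$. Put
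$$c_{j,B}=\mathbb E_{Q_j}S_B-\hat w_{j,B},$$
and put $c_{j,B}=0$ for the other bundles. The winner is the class with the larger value of
$$\hat Q_j(X)=Q_j(X)\exp\Big\{\sum_Bc_{j,B}\Big\},$$
with ties broken in a fixed order. Boxes that were set aside still contribute to $Q_j$.

Finally, $\phi_{n,L}$ compares class 1 with class 2, the winner with class 3, and so on. It returns the last winner.

## 4 Discussion

We have determined, up to logarithms, the worst-case advantage that a well-chosen prior can give in classifying trait allocations. It is governed by the document length, the number of classes and, for two classes, the score distribution. Theorem 2.3 shows that greater flexibility within each class cannot replace joint modeling. That theorem is a worst-case statement, and it does not rank priors on any particular dataset.

Our classifier is a theoretical construction. The powers of $L$ are large, the search over $\mathcal N_b$ is not efficient, and we make no numerical claims. It would be useful to know whether a tractable hierarchical prior, or a single multivariate nonparametric maximum likelihood fit, attains the same rate. We have not treated an unknown shape $r$, unequal sample sizes, or dependence among the words of a document.

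## A Proofs of the main results

We write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is jointly convex and subadditive over products, and $H^2/2\le\mathrm{TV}\le H$. We use three published results.

**(R1)** $\mathrm{TV}(\mathrm{Bin}(u,p),\mathrm{Poi}(up))\le p$ (Barbour and Hall, 1984).

**(R2)** For a Markov chain $O\to U\to X$, the mutual informations satisfy $\mathrm I(O;X)\le \mathrm I(O;U)\sup_{u,u'}H^2(P_{X|u},P_{X|u'})$ (Ordentlich and Polyanskiy, 2022, eq. (2)).

**(R3)** Let $\mathrm{Conc}(\xi;\lambda)=\sup_y\Pr(y\le\xi\le y+\lambda)$. Then $\mathrm{Conc}(\xi;\lambda)\le C\lambda\int_{|u|\le1/\lambda}|\mathbb Ee^{iu\xi}|\,du$, and the reverse inequality holds up to a constant when the characteristic function is nonnegative (Esseen, 1968). If $\xi_1,\dots,\xi_N$ are i.i.d. and $\mathrm{Conc}(\xi_1;\lambda)\le1/2$, then $\mathrm{Conc}(\sum_i\xi_i;\lambda)\le C\,\mathrm{Conc}(\xi_1;\lambda)/\sqrt N$ (Kesten, 1969).

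### A.1 Properties of the score distributions

We have $G(x;s)=c_xe^{x\eta-A(\eta)}$, where $\eta=\eta(s)$, $c_0=c_1=1$, $c_x\le C^x$, and $A(\eta)=-\kappa^{-1}\log(1-\kappa e^\eta)$. For $\kappa=0$, such expressions are understood as limits. Also
$$G_n(m+1;s)/G_n(m;s)=e^\eta(n+\kappa m)/(m+1).\tag{1}$$

*Analyticity.* For complex $\zeta$ with $|\zeta|\le c/(1+|\kappa|s)$,
$$A''(\eta+\zeta)=\frac{V(s)e^\zeta}{\{1-\kappa s(e^\zeta-1)\}^2}=V(s)\{1+O((1+|\kappa|s)|\zeta|)\}.\tag{2}$$
Since $1+|\kappa|s\le C(1+\sqrt{V(s)})$, this applies when $|\zeta|\le c/(1+\sigma(s)/\sqrt n)$. In particular, a level deviates from $s$ by more than $cL^2(1+\sqrt{V(s)})$ with negligible probability.

*Distances.* Put $\Delta=|z(s)-z(s')|/\sqrt n$. In the three cases, the affinity $\sum_x\sqrt{G(x;s)G(x;s')}$ equals $\cos\Delta$, $e^{-\Delta^2/2}$ and $\cosh(\Delta/\sqrt r)^{-r}$. Therefore
$$H^2(G(\cdot\,;s),G(\cdot\,;s'))\le\Delta^2,\qquad \text{affinity}\le e^{-c\min\{1,\Delta^2\}}.\tag{3}$$
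The Kullback–Leibler divergence is at least $-2\log(\text{affinity})$. For $m\sim G_n(\cdot\,;s)$, Chernoff's bound thus gives
$$\Pr(|z(m/n)-z(s)|\ge u)\le2e^{-cu^2},\qquad 0\le u\le\sqrt n.\tag{4}$$

*Conditioning on a total.* The law of one of $n$ i.i.d. levels, given that their total is $u$, satisfies
$$\mathrm{TV}\big(\mathrm{Law}(X\mid\text{total}=u),\,G(\cdot\,;u/n)\big)\le C/n.\tag{5}$$
For Bernoulli scores the two laws coincide, and for Poisson scores this is (R1). For negative-Binomial scores the conditional law is $\mathrm{Bin}(u,\beta)$ with $\beta\sim\mathrm{Beta}(r,(n-1)r)$. By (R1), it is within $1/n$ of $\mathrm{Poi}(u\beta)$. The density of $\beta$ is at most $1+O(1/n)$ times the Gamma density with shape $r$ and rate $(n-1)r-1$. Changing this rate to $nr$ costs a further $O(1/n)$, and gives $G(\cdot\,;u/n)$.

*Geometry.* We have $d\eta/dz=2/\sigma$, $ds/dz=2\sigma/n$ and $|d\sigma/dz|=|1+2\kappa s|\le C(1+\sigma/\sqrt n)$. Suppose that $z(s_0)$ is at least $2T/3$ from the ends of the range, and that $|z(s)-z(s_0)|\le4L$. Then
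$$\sigma(s)\asymp\sigma(s_0)\ge cT,\qquad \sigma(s_0)|\eta(s)-\eta(s_0)|\asymp\frac{n|s-s_0|}{\sigma(s_0)}\asymp|z(s)-z(s_0)|.\tag{6}$$
In particular, a regular cell has $|I|\asymp\sigma_I\le e^{CL}$ elements. The lower end cell is $\{0,\dots,m_0\}$ with $m_0\sim T^2$. The upper Bernoulli end cell is always handled by the symmetry $x\mapsto1-x$.

### A.2 An interpolation lemma and its consequences

Split each regular cell $I$, and the part $m>m_0/2$ of the end cell, into *blocks* $J$ of consecutive integers. For each block choose $s_J$ with $ns_J\in J$, write $\sigma_J=\sigma(s_J)$ and $\eta_J=\eta(s_J)$, and set $\Theta_J=\{s\in\Theta_I:|z(s)-z(s_J)|\le4L\}$. By (6), we can arrange that
$$|J|\asymp\sigma_J/L,\qquad |\eta-\eta_J|\le1/|J|\ \text{ on }\Theta_J.$$
For regular cells, $\Theta_J=\Theta_I$. Formula (2) at $s_J$ holds on the disc $|\eta-\eta_J|\le4L^2/|J|$, whose radius is $O(L^3/\sigma_J)$.

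**Lemma A.1.** *Let $h$ be analytic and bounded by $\|h\|$ on this disc. For every finite signed measure $\alpha$ on $\Theta_J$ and every $m\in J$,*
$$\Big|\int h(\eta(s))G_I(m;s)\,d\alpha\Big|\le C\|h\|\Big\{\frac{L^2}{|J|}\sum_{m'\in J}\Big|\int G_I(m';s)\,d\alpha\Big|+\delta\int G_I(m;s)\,d|\alpha|\Big\}.$$

*Proof.* Put $u=|J|(\eta-\eta_J)\in[-1,1]$, $\tilde\alpha=G_I(m;\cdot)\alpha$ and $\Phi(t)=\int e^{ut}d\tilde\alpha$. At $s_J$, the ratio (1) is $1+O(L/\sigma_J)$ throughout $J$. Hence
$$G_I(m';s)=\omega_{m'}\,e^{u(m'-m)/|J|}\,G_I(m;s)\qquad(m'\in J),\tag{7}$$
where $\omega_{m'}\asymp1$ does not depend on $s$.

Let $P$ be the Taylor polynomial of $\Phi$ at zero of degree $L$. Then $|\Phi-P|\le\delta\|\tilde\alpha\|$ on $[-1,1]$. The points $t_{m'}=(m'-m)/|J|$ form a grid of an interval of length one that lies in $[-1,1]$ and contains zero. Let $\|P\|$ be the maximum of $|P|$ on that interval.

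Markov's inequality for polynomials gives $\|P'\|\le2L^2\|P\|$. So $|P|\ge\|P\|/2$ at no fewer than $c|J|/L^2$ grid points, and
$$\|P\|\le CL^2|J|^{-1}\sum_{m'\in J}|\Phi(t_{m'})|+\delta\|\tilde\alpha\|.$$
Iterating Markov's inequality gives $|\int u^id\tilde\alpha|=|P^{(i)}(0)|\le(2L^2)^i\|P\|$ for $i\le L$. By Cauchy's estimate, the coefficient of $u^i$ in $h$ is at most $\|h\|(4L^2)^{-i}$ in modulus. Thus $|\int h\,d\tilde\alpha|\le\|h\|(2\|P\|+\delta\|\tilde\alpha\|)$, and (7) completes the proof. ∎

**Proof of Lemma 3.1.** i) For a regular cell, $G_I(m;s)$ is proportional in $m$ to $G_I(m;s_I)e^{(m-ns_I)(\eta-\eta_I)}$, and the exponent is $O(L)$. Expand the exponential to degree $T^5$. An end cell has only $O(T^2)$ points. Hence all the $f_\pi$ lie within $e^{-T^4}/4$, in supremum norm, of one linear space of dimension at most $(T^5+1)^g$. By a volume argument, the set of all $f_\pi$ contains an $e^{-T^4}$-net of log-cardinality $\lesssim1$.

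Let $s^0$ have coordinates $s_I$ for regular cells and $1/n$ for lower end cells. By (1), $G_b(m;s^0)\ge e^{-gT^3}\ge Ke^{-T^4}$ on $b$. Mixing each member of the net with the point mass at $s^0$, given weight $1/K$, produces $\mathcal N_b$.

ii) Apply Lemma A.1 to $h=A'-s_I$, for which $\|h\|\le CL^3\sigma_I/n$, and sum over $m\in I$. With $R=CL^5\sigma_I/n$, every signed measure $\alpha$ on $\Theta_I$ satisfies
$$\Big|\int(s-s_I)\,d\alpha\Big|\le R\sum_{m\in I}\Big|\int G_I(m;s)\,d\alpha\Big|+\delta\|\alpha\|.$$
By the Hahn–Banach theorem in $C(\Theta_I)$, the function $s-s_I$ lies within $\delta$ of the compact convex set $\{\sum_ma_mG_I(m;\cdot):\max_m|a_m|\le R\}$. Take $\psi_I(m)=s_I+a_m$ for a nearest element. ∎

**Lemma A.2.** *Let $I$ be any cell, and let $\pi,\pi'$ be finite measures on $\Theta_I$. Define $F(m,x)=\int G_I(m;s)G(x;s)\,d\pi$, $f(m)=\sum_xF(m,x)$ and $p(x\mid m)=F(m,x)/f(m)$. Define $F',f',p'$ from $\pi'$, and suppose $f'>0$. Then*
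$$\sum_{m\in I}f(m)H^2\big(p(\cdot\mid m),p'(\cdot\mid m)\big)\lesssim n^{-1}H^2(f,f')+\delta\|\pi+\pi'\|.$$

*Proof.* Write $F^\pm=F\pm F'$, $f^\pm=f\pm f'$, $p^+=F^+/f^+$ and $\chi=(f^-)^2/f^+$, with $0/0=0$. Note that $\sum_m\chi(m)\le2H^2(f,f')$.

By (3) and convexity, $H^2(p,p')\lesssim1/n$ for every $m$. This handles the $m$ with $f/f'\notin[1/2,2]$, for which $f\le9\chi$. For the other $m$, use
$$p-p'=\frac{f^+(F^--p^+f^-)}{2ff'},\qquad H^2(p,p')\le\sum_x\frac{(p-p')^2}{p^+}.$$
These give $fH^2(p,p')\le C\,\Xi(m)$, where
$$\Xi(m)=\sum_x\frac{\{F^-(m,x)-p^+(x\mid m)f^-(m)\}^2}{F^+(m,x)}=\sum_x\frac{F^-(m,x)^2}{F^+(m,x)}-\chi(m).\tag{8}$$
It remains to prove $\sum_m\Xi(m)\lesssim n^{-1}\sum_m\chi(m)+\delta\|\pi+\pi'\|$.

*Values of $m$ in a block $J$.* We first restrict $\pi,\pi'$ to $\Theta_J$, which matters only in the end cell. There $G_I(m;s)$ is negligible when $|z(s)-z(m/n)|>3L$. For smaller $s$, this follows from (4), since $G_n(I;s)\ge1/2$. For larger $s$, necessarily $z(m/n)<T-2L$. By the monotone likelihood ratio property, $G_I(\{0,\dots,m\};s)$ is then at most its value at the $s'$ with $z(s')=z(m/n)+L$, and (4) applies to $s'$. The function $(y-y')^2/(y+y')$ is Lipschitz on $[0,\infty)^2$, so the restriction changes $\Xi$ and $\chi$ on $J$ by at most $\delta\|\pi+\pi'\|$.

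The $x$th term of the first sum in (8) is at most $4F^+(m,x)$. So the $x$ with $|x-s_J|>L^2(1+\sqrt{V(s_J)})$ contribute at most $\delta f^+(m)$. For the other $x$, let $h_x(\eta)=\exp\{x(\eta-\eta_J)-A(\eta)+A(\eta_J)\}$. By (2), on the disc of Lemma A.1,
$$|h_x-1|\le e_x:=C\{L^3|x-s_J|/\sigma_J+L^6/n\}\le1/2 .$$
Moreover $p^+(x\mid m)=G(x;s_J)\bar h_x$, where $\bar h_x$ is an average of values of $h_x$. Lemma A.1, applied to $h_x-\bar h_x$ and $\alpha=\pi-\pi'$, bounds the $x$th term by
$$C\,G(x;s_J)\,e_x^2\,\Big\{\frac{L^2}{|J|}\sum_{m'\in J}|f^-(m')|+\delta f^+(m)\Big\}^2\Big/f^+(m).$$
Now $\sum_xG(x;s_J)e_x^2\lesssim1/n$, and $f^+(m')\asymp f^+(m)$ by (7). The Cauchy–Schwarz inequality and summation over the blocks give the required bound.

*Values $m\le m_0/2$ in the end cell.* Here $y=e^\eta\le CT^2/n$. The braces in (8) sum to zero over $x$, and $p^+(0\mid m)\ge1/2$. By Cauchy–Schwarz, the term $x=0$ is at most the sum of the others. Therefore
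$$\Xi(m)\le4\sum_{x\ge1}F^-(m,x)^2/F^+(m,x)+CT^2\chi(m)/n .$$
The terms $x>L$ contribute at most $\delta f^+(m)$. Expand $e^{-A(\eta)}=\sum_i\rho_iy^i$, where $|\rho_i|\le C^i$. By (1), for $l\le2L$ we have $y^lG_I(m;s)=\gamma_lG_I(m+l;s)$, with $\gamma_l\le(CT^2/n)^l$ not depending on $s$. For $1\le x\le L$ it follows that
$$|F^-(m,x)|\le c_x\sum_{i\le L}|\rho_i|\gamma_{x+i}|f^-(m+x+i)|+\delta F^+(m,x),$$
$$c_x\sum_{i\le L}|\rho_i|\gamma_{x+i}f^+(m+x+i)\le2F^+(m,x).$$
Cauchy–Schwarz now gives
$$F^-(m,x)^2/F^+(m,x)\le4\sum_{i\le L}(CT^2/n)^{x+i}\chi(m+x+i)+\delta F^+(m,x).$$
Summing over $x$ and $m$ completes the proof. ∎

### A.3 Local approximation of the benchmark

Fix $\mu\in\mathcal S_W$. We first reduce to $K$ traits. Put $t_k=\sum_js_{j,k}$. Partition the traits with $t_k<e^{-4L}$ into sets of total mass at most $2e^{-4L}$, all but one of which have mass at least $e^{-4L}$. Replace each set by one trait, adding the means. This leaves at most $K$ traits, and we add traits with zero means to reach $K$.

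For the traits involved, replacing $G$ by the Poisson distribution costs $O(nWe^{-4L})$ in total variation, before or after merging. With Poisson levels, the two trait allocations can be coupled to agree unless some set has total level at least two. This has probability $O(n^2We^{-4L})=O(1/n)$. The error of every label-invariant classifier thus changes by $O(1/n)$, and we may work with the new population.

Assign its traits to the columns by a uniform random permutation. Let $\mathcal G$ be the $\sigma$-field generated by the box of every column and the box of every trait. By (4), outside a $\mathcal G$-measurable event of negligible probability, the mean vector of every trait lies in the window of its box. **Until the end of Appendix A.4, we condition on $\mathcal G$ and work outside this event.**

The boxes are then independent. Within a box $b$, a known list of traits is matched uniformly to the columns, and a trait with mean vector $s$ has totals distributed as $G_b(\cdot\,;s)$. Hence the law of $X=(X_i)$ given the totals and $Y=j$ factorizes as $P_j=\bigotimes_bP_{j,b}$. Each $P_{j,b}$ is a mixture, over matchings, of products of score distributions with means in the class-$j$ window.

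The totals are sufficient for the training data, and $Y$ is independent of $\mathcal G$ and the totals. So no label-invariant classifier improves on maximizing $P_j(X)$. It suffices to bound
$$\mathbb E\sum_x\Big\{\max_jP_j(x)-P_{\phi_{n,L}(x)}(x)\Big\}.\tag{9}$$

**Lemma A.3.** *For every occupied box $b$ and every class $j$, $\mathbb EH^2(P_{j,b},Q_{j,b})\lesssim1/n$.*

*Proof.* Number the columns in $b$ as $1,\dots,N$. Let $\pi_b$ be the empirical distribution of the mean vectors of its traits, and write $f=f_{\pi_b}$ and $p=p_{\pi_b,j}$. We compare both laws with $\bigotimes_ip(\cdot\mid m_i)$.

*The law $P_{j,b}$.* Regard $X_i$ as the first of $n$ fresh class-$j$ levels of its trait, with total $U_i$, and put $O_i=(m_i,U_i)$. Given the traits in columns $1,\dots,i-1$, the law of $O_i$ is an average over the $N-i+1$ remaining traits, which form a uniformly random subset. Bound Kullback–Leibler divergence by $\chi^2$-divergence, and use the variance of a mean sampled without replacement. This gives
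$$\mathrm I(O_i;O_{<i})\le\frac1{N-i+1}\sum_{m\in b}\sum_u\sup_{s\in\Theta_b}G_b(m;s)G_n(u;s_j).$$

The double sum is $\lesssim1$, because it is bounded by a product of one-dimensional sums of suprema. An end cell contributes at most $|I|$. Each other factor is at most one plus the integral of the $\ell^1$ norm of the derivative in the parameter. For a regular cell this is at most $1+|I|\cdot CL/\sigma_I$. For $G_n$ it is at most $1+2(T+2L)$, since the Fisher information in $z$ equals 4. Hence $\sum_i\mathrm I(O_i;O_{<i})\lesssim1$.

Project $U_i$ on the set of possible totals $u$ with $z(u/n)$ within $L$ of $z(\Theta_{I_j})$, and call the result $\tilde U_i$. Draw $\tilde X_i$ from the law of one level given total $\tilde U_i$. By (4), we can arrange that $\tilde X=X$ except with negligible probability. By (3) and (5), the channel $\tilde U_i\to\tilde X_i$ has squared Hellinger diameter $\lesssim1/n$.

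Write $m=(m_1,\dots,m_N)$. The chain rule, data processing, and (R2) conditionally on $m_i$ give
$$\begin{aligned}\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}(\tilde X\mid m)\,\Big\|\,\bigotimes_i\mathrm{Law}(\tilde X_i\mid m_i)\Big)&=\sum_i\mathrm I(\tilde X_i;\tilde X_{<i},m_{-i}\mid m_i)\\&\le\sum_i\mathrm I(\tilde X_i;U_{<i},m_{-i}\mid m_i)\\&\lesssim\frac1n\sum_i\mathrm I(U_i;U_{<i},m_{-i}\mid m_i).\end{aligned}$$
The last sum equals $\sum_i\{\mathrm I(O_i;O_{<i})-\mathrm I(m_i;m_{<i})\}$, which is $\lesssim1$. Since $H^2\le\mathrm{KL}$ and $\mathrm{Law}(X_i\mid m_i)=p(\cdot\mid m_i)$, we obtain $\mathbb EH^2(P_{j,b},\bigotimes_ip(\cdot\mid m_i))\lesssim1/n$.

*The law $Q_{j,b}$.* Indexed by traits, the totals are independent with average law $f$. For fixed $\pi$, the inequality of arithmetic and geometric means gives
$$\mathbb E\prod_i\sqrt{f_\pi(m_i)/f(m_i)}\le e^{-NH^2(f_\pi,f)/2}.$$
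By Lemma 3.1 i), the product at $\hat\pi_b$ is at least $(1-1/K)^{N/2}\ge1/2$. Summing over $\mathcal N_b$ gives $\mathbb E\exp\{NH^2(f_{\hat\pi_b},f)/2\}\le2|\mathcal N_b|$. Hence $N\,\mathbb EH^2(f_{\hat\pi_b},f)\lesssim1$.

Let $h_\pi(m)=H^2(p(\cdot\mid m),p_{\pi,j}(\cdot\mid m))$. By (3), all these functions are bounded by some $\bar h\lesssim1/n$. Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbb E\exp\Big\{\bar h^{-1}\Big(\sum_ih_\pi(m_i)-2N\sum_mf(m)h_\pi(m)\Big)\Big\}\le1 .$$
Summing over $\mathcal N_b$ and applying Jensen's inequality gives
$$\mathbb E\sum_ih_{\hat\pi_b}(m_i)\le2N\,\mathbb E\sum_mf(m)h_{\hat\pi_b}(m)+\bar h\log|\mathcal N_b|.$$
Apply Lemma A.2 in coordinate $j$, for each value of the other coordinates of $m$, absorbing their factors $G_{I_l}$ into the mixing measures. The right side is then $\lesssim n^{-1}\{N\,\mathbb EH^2(f_{\hat\pi_b},f)+1\}\lesssim1/n$. Subadditivity and the triangle inequality finish the proof. ∎

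### A.4 Proof of Theorem 2.1 i)

A class maximizing $P_j(x)$ is linked to the final winner by a chain of defeats. Telescoping along this chain bounds (9) by a sum over ordered pairs of classes. It is therefore enough to prove
$$\mathbb E\sum_x\{P_1(x)-P_2(x)\}_+\,\mathbf 1\{2\text{ beats }1\text{ at }x\}\lesssim\sqrt{M/n}.\tag{10}$$
The argument for every other ordered pair is the same. The two cases of Section 3.2, and the bundles, are determined by $\mathcal G$.

In case (a), consider the square root of the test's likelihood ratio for class 2 against class 1. By stochastic monotonicity, its mean under $P_1$ is at most the product of the affinities at the facing endpoints. By (3) this is at most $e^{-cL^2}$, which proves (10). From now on we assume case (b).

**Step 1: counting boxes.** Consider a family with $O(T)$ boxes on each line parallel to one fixed coordinate axis. We claim that it contains $\lesssim M$ occupied boxes.

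Let $\tau=(nW)^{1/(g+1)}$. The family has $\lesssim\tau^{g-1}$ boxes whose pieces all meet $[0,\tau+L]$. Every other occupied box contains a trait with $z(s_j)\ge\tau$ for some $j$, and hence $ns_j\ge c\tau^2$. There are at most $CnW/\tau^2=C\tau^{g-1}$ such traits. If $\kappa\ne0$, only $O(L\sqrt n)$ cells are in use, which also gives the bound $\lesssim n^{(g-1)/2}$. This proves the claim.

The boxes that are not separated form three such families. By (6), each strip is such a family along the axis with scale $\sigma_-$. The other boxes set aside contain $O(L^6)$ columns. Hence each strip, and the whole set-aside part, contains $\lesssim M$ occupied boxes.

Define $\tilde P_j$ by replacing $P_{j,b}$ with $Q_{j,b}$ in the set-aside boxes. By Lemma A.3, $\mathbb E\,\mathrm{TV}(P_j,\tilde P_j)\lesssim\sqrt{M/n}$. We may thus replace $P_j$ by $\tilde P_j$ in (10).

**Step 2: errors within a bundle.** Let $B$ be a remaining bundle, with $N$ columns and $D$ strips. Write $P_{j,B}$ and $Q_{j,B}$ for the products over its boxes. Put $v=\sigma_+^2/n$ and $\Gamma_B=\sum_{j=1,2}H(P_{j,B},Q_{j,B})$. Step 1 and Lemma A.3 give
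$$\mathbb E\Gamma_B^2\lesssim DM/n.\tag{11}$$

Suppose $B$ is sparse. Then $v\le1/L$, and each window for classes 1 and 2 lies in $[0,Cv]$ and has length at most $CL\sqrt{v/n}\le Cv$. Let $w_{j,B}=\mathbb E_{P_j}S_B$, which is the sum of the true class-$j$ means in $B$. Put $\Gamma'_B=\sum_{j=1,2}|\hat w_{j,B}-w_{j,B}|$. Before projection, $\hat w_{j,B}$ is a sum of independent terms indexed by traits. By Lemma 3.1 ii),
$$\mathbb E(\Gamma'_B)^2\lesssim N\sigma_+^2/n^2+\delta\lesssim1/n.\tag{12}$$
The second moment of $S_B$ is $O(L^4)$ under both $P_j$ and $Q_j$. Cauchy–Schwarz gives $|\mathbb E_{Q_j}S_B-w_{j,B}|\lesssim\Gamma_B$, and so
$$|c_{j,B}|\lesssim\Gamma_B+\Gamma'_B.\tag{13}$$

The function $s+\log G(0;s)$ has derivative $O(v)$ on these windows. Also, for a random $s$ in a window, $\log\mathbb Ee^{-s}+\mathbb Es$ lies between zero and the squared length of the window. Summing over the columns gives
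$$\Big|\log\frac{P_{j,B}(0)}{Q_{j,B}(0)}-c_{j,B}\Big|\le|\hat w_{j,B}-w_{j,B}|+CNvL\sqrt{v/n}\lesssim\Gamma_B'+n^{-1/2}.\tag{14}$$
For bundles that are not sparse, put $\Gamma'_B=0$. Then (12) and (13) hold trivially.

**Step 3: localizing a wrong decision.** Put $\beta_B=L^3(\sqrt{N/n}+1/\sigma_-)$. In case (b) we have $N\le nL^2/T^2$, and $\sigma_-\ge cT$. Thus $\beta_B\le CL^{-6}$ and $\sum_B\beta_B=o(1)$. The projection defining $\hat w_{j,B}$ ensures that $|c_{j,B}|\le CNL\sqrt{v/n}\le\beta_B$ for sparse bundles.

Let $P,P'$ be any two mixtures of product laws on $B$ with means in the class-$j$ windows. Take $\gamma=c_1L^2/\beta_B$, with $c_1$ a small constant. Then $\gamma L(1/\sigma_-+1/\sqrt n)\le c_1$. So (2) and (6) give, for $s,s'$ in one window,
$$\log\sum_xG(x;s)^{1+\gamma}G(x;s')^{-\gamma}\le C\gamma^2L^2/n\le C/N.$$
By joint convexity, $\sum P^{1+\gamma}(P')^{-\gamma}\le C$, and the same holds with $P,P'$ exchanged. By Markov's inequality, the event $|\log(P/P')|>\beta_B$ is negligible under both laws.

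Let $P^0_{j,B}$ be the product law with means $s_{I_j}$. Let $\mathcal A_j$ be the set of $x$ such that, for every $B$,
$$|\log(P_{j,B}/Q_{j,B})|\le\beta_B\quad\text{and}\quad|\log(Q_{j,B}/P^0_{j,B})|\le\beta_B .$$
Its complement is negligible under $Q_j$. It is also negligible under $\tilde P_j$, since the first set of inequalities implies $\tilde P_j\le2Q_j$.

The loss in (10) is confined to $\{\tilde P_1>\tilde P_2,\ \hat Q_1\le\hat Q_2\}$. On the intersection of this set with $\mathcal A_1$, we have $\tilde P_1\le2Q_1\le4Q_2$. At negligible cost we may therefore restrict to
$$\mathcal D=\{\tilde P_1>\tilde P_2,\ \hat Q_1\le\hat Q_2\}\cap\mathcal A_1\cap\mathcal A_2 .$$
Put $\Lambda=\log(\tilde P_1/\tilde P_2)$ and $E_B=\sum_{j=1,2}|\log(P_{j,B}/Q_{j,B})-c_{j,B}|$. On $\mathcal D$ we have $E_B\le4\beta_B$ and
$$0<\Lambda\le\sum_BE_B\le L^4\max_BE_B.$$
In particular $\tilde P_1\le2\tilde P_2$ on $\mathcal D$. Since $\tilde P_1-\tilde P_2\le\tilde P_1\Lambda$, the loss is at most
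$$\delta+L^4\sum_B\sum_{x\in\mathcal D_B}\tilde P_1(x)E_B(x),\qquad\mathcal D_B=\mathcal D\cap\{\Lambda\le4L^4\beta_B\}.\tag{15}$$
The logarithms in $E_B$ are bounded on $\mathcal D$, so their second moments there are bounded by constants times squared Hellinger distances. With (13), this gives
$$\sum_{x\in\mathcal D}\tilde P_1(x)E_B(x)^2\lesssim(\Gamma_B+\Gamma_B')^2.\tag{16}$$

**Step 4: anti-concentration.** We claim that
$$\tilde P_1(\mathcal D_B\cap\{S_B\ge1\})\lesssim1/D\ \ \text{if $B$ is sparse},\qquad\tilde P_1(\mathcal D_B)\lesssim1/D\ \ \text{otherwise}.\tag{17}$$
This will cancel the factor $D$ in (11).

For $i\in B$, let $a_i=\eta_{I_1}-\eta_{I_2}$, computed in the box of column $i$, and put $\Sigma=\sum_{i\in B}a_iX_i$. On $\mathcal D$, $\log(P_{1,B}/P_{2,B})$ is within $4\beta_B$ of $\Sigma$ plus a constant. So on $\mathcal D_B$, the sum $\Sigma$ lies in an interval $\mathcal I$ of length $\lesssim\beta_B$ that depends only on the test levels outside $B$.

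Since $\tilde P_1\le2\tilde P_2$ on $\mathcal D$, we may compute under the class whose scale is $\sigma_+$. Condition on the levels outside $B$, which are independent of those inside. The $a_i$ are constant on boxes, so the unknown matchings do not affect the law of $(\Sigma,S_B)$. We may thus take the $X_i$ to be independent, with their true means and with variances $\asymp v$. Each strip has at most $2N/D$ columns, so
$$\text{an interval of length }\lambda\text{ contains at most }C(1+\lambda\sigma_-)N/D\text{ of the }a_i.\tag{18}$$

Suppose $B$ is sparse. Then $\beta_B\sigma_-\lesssim1$. The probability that some $X_i\ge2$ is at most $CNv^2\lesssim1/N\le1/D$. Moreover $\Pr(X_i=1)\le Cv\Pr(X_i=0)$, and so by (18)
$$\sum_i\Pr(X_i=1,\ \Sigma\in\mathcal I)\le Cv\,\mathbb E\,\#\{i:\Sigma+a_i\in\mathcal I\}\lesssim vN/D\lesssim1/D .$$

Suppose $B$ is not sparse. Put $w=N\min\{v,1\}\ge L^2$ and $h=\lceil\sqrt v\rceil$. A level with variance $V\asymp v$ satisfies
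$$|\mathbb Ee^{iuX}|=\{1+2\kappa V(1-\cos u)\}^{-1/(2\kappa)}\le e^{-c\min\{1,\,v(1-\cos u)\}}\le e^{-c'\min\{v,1\}(1-\cos hu)},$$
where we used $1-\cos hu\le\min\{2,h^2(1-\cos u)\}$. The modulus of the characteristic function of $\Sigma$ is therefore bounded by that of a symmetric compound Poisson variable. This variable has rate $c'w$, and its jumps are uniform on the multiset $\{\pm ha_i\}$.

Put $\lambda_0=h/\sigma_-$. By (18), one jump has concentration at most $C/D$ at scale $\lambda_0$. If $C/D>1/2$, then (17) is trivial. Otherwise, conditioning on the number of jumps and applying (R3) gives
$$\mathrm{Conc}(\Sigma;\lambda_0)\le Ce^{-cw}+C/(D\sqrt w).$$
The interval $\mathcal I$ is covered by $\lesssim1+\sqrt{Nv}/h\le1+\sqrt w$ intervals of length $\lambda_0$. Since $e^{-cw}$ is negligible, (17) follows.

**Step 5: conclusion.** Apply Cauchy–Schwarz with (16) and (17). For a sparse bundle, use (14) on the event $S_B=0$. This gives
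$$\sum_{x\in\mathcal D_B}\tilde P_1(x)E_B(x)\lesssim D^{-1/2}\,\Gamma_B+\Gamma'_B+n^{-1/2}.$$
By (11) and (12), the expectation of the right side is $\lesssim\sqrt{M/n}$. Summing over the $O(L^3)$ bundles in (15) proves (10). The regret is also at most one, so the theorem follows. ∎

### A.5 Proof of Theorem 2.1 ii)

**The populations.** Put $\ell=C_0\sqrt{\log n}$, with $C_0$ large. Let $q$ be the largest integer satisfying
$$q^{g-1}\le n,\qquad2q^{g-1}(9q\ell)^2\le nW,$$
and also $(9q\ell)^2\le n/(10+10|\kappa|)$ when $\kappa\ne0$. For large $n$, the number $N=q^{g-1}$ is at least $c\,\ell^{-(g-1)}\min\{n,M\}$.

Use $N$ traits, indexed by the integer vectors $k=(k_2,\dots,k_g)\in(8q,9q]\times(q,2q]^{g-2}$. Set $s_{j,k}=(k_j\ell)^2/n$ for $j\ge2$, and abbreviate $s_k=s_{2,k}$. Define class 1 by
$$\eta(s_{1,k})=\eta(s_k)+\epsilon\xi_k,\qquad\epsilon=c_0/(q\ell),$$
where the $\xi_k$ are independent uniform signs. The small constant $c_0$ will be chosen last, and the other constants do not depend on it.

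These populations belong to $\mathcal S_W$, and $V(s_k)\asymp s_k$. Put $w=\sum_ks_k\asymp N(q\ell)^2/n$. Whichever constraint determines $q$, we have $w\ge c$. Also $\epsilon^2w\asymp c_0^2N/n$.

**The benchmark.** By (4), with probability at least $1-1/n$, every trait is identified by its training totals in classes $2,\dots,g$. So $\mathrm{Err}^*(\mu)$ is within $1/n$ of the error of the Bayes rule that knows $\mu$ completely.

Let $P_j$ now denote the true law of the labeled test levels in class $j$. Let $\bar P_1$ be the posterior mean of $P_1$ given the labeled training data. For $j\ge3$, we have $\eta(s_k)-\eta(s_{j,k})\ge5/2$ and $-\log G(0;s_k)\le5s_k/4$. Hence $P_2\ge P_j$ on $\mathcal X=\{x:\sum_kx_k\ge w/2\}$.

For $x\in\mathcal X$, the posterior mean of $P_{\phi(x)}(x)$ is thus at most $\max\{\bar P_1(x),P_2(x)\}$. It follows that
$$\mathbb E_\xi\mathrm{Reg}(\phi,\mu)\ge\frac1g\Big\{\sum_{x\in\mathcal X}\mathbb E_\xi\big(P_1(x)-P_2(x)\big)_+-\mathbb E\,\mathrm{TV}(\bar P_1,P_2)\Big\}-\frac1n.\tag{19}$$

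**The first term.** By (2), $\log(P_1/P_2)\ge\epsilon\sum_k\xi_k(x_k-s_k)-C\epsilon^2w$. Put $R=\sum_k(X_k-s_k)_+^2$. By Khintchine's inequality, the sum in (19) is at least
$$c\,\epsilon\,\mathbb E_{P_2}[\sqrt R\,\mathbf 1_{\mathcal X}]-C\epsilon^2w .$$
In the range used here, $\mathbb E(X_k-s_k)^4\le C(s_k+s_k^2)$ and $\mathbb E(X_k-s_k)_+^2\ge cs_k$. The latter follows from the event $X_k=1$ when $s_k\le1/2$, and from continuity and the central limit theorem for larger Poisson means.

Thus $\mathbb ER\ge cw$ and $\mathbb ER^2\le Cw^2$, so Hölder's inequality gives $\mathbb E\sqrt R\ge c\sqrt w$. The Paley–Zygmund inequality gives $P_2(\mathcal X)\ge c$. Both $\sqrt R$ and $\mathbf 1_{\mathcal X}$ are increasing functions of independent variables, so they are nonnegatively correlated by Harris's inequality. The sum in (19) is therefore at least $(c-Cc_0)\epsilon\sqrt w$.

**The second term.** The signs are independent a posteriori. Let $\bar\xi_k$ be their posterior means. Then $\mathbb E\bar\xi_k^2$ is at most the squared Hellinger distance between the two possible laws of the training levels of trait $k$. By (3), this is at most $Cn\epsilon^2s_k\le Cc_0^2$.

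Let $\xi,\xi'$ be independent posterior draws of $\xi_k$, and let $\eta=\eta(s_k)$. The $\chi^2$-divergence of the $k$th factor of $\bar P_1$ from that of $P_2$ is
$$\mathbb E\exp\{A(\eta+\epsilon\xi+\epsilon\xi')-A(\eta+\epsilon\xi)-A(\eta+\epsilon\xi')+A(\eta)\}-1 .$$
By (2), the exponent is $\epsilon^2\xi\xi'V(s_k)(1+O(\epsilon))$. So the divergence is at most $C\epsilon^2s_k(\bar\xi_k^2+\epsilon+\epsilon^2s_k)$. Additivity of Kullback–Leibler divergence and Pinsker's inequality give $\mathbb E\,\mathrm{TV}(\bar P_1,P_2)\le C\sqrt{c_0}\,\epsilon\sqrt w$.

Now fix $c_0$ small. For large $n$, (19) is at least a positive constant times $\sqrt{N/n}$, and $\sqrt{N/n}\ge c(\log n)^{-(g-1)/4}\varepsilon_{n,W}$. ∎

### A.6 Proofs of Corollary 2.2 and Theorem 2.3

**Proof of Corollary 2.2.** Given $\mu$, let $W=\max\{1,\max_j\sum_ks_{j,k}\}$. The regret is at most $C(\log n)^C(W^{(g-1)/2}/n)^{1/(g+1)}$. This follows from Theorem 2.1 i) if $W\le n^2$, and is trivial otherwise. The Bayes classifier is label-invariant, so its error at $\mu$ is at least $\mathrm{Err}^*(\mu)$. Average over $\mu$, using concavity of the bound in $W$. ∎

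**Proof of Theorem 2.3.** The functions $1,\theta^2e^{-2\theta},\theta^3e^{-2\theta},\theta^4e^{-2\theta}$ are linearly independent on $(0,1)$. So there are $\theta_1,\dots,\theta_4\in(0,1)$ and real numbers $\xi_1,\dots,\xi_4$ with
$$\sum_i\xi_i=0,\qquad\sum_i\xi_i\theta_i^{\,l}e^{-2\theta_i}=(-1)^l\quad(l=2,3,4).$$
Fix a small $\epsilon>0$. For each $i$, take $\lfloor n/8\rfloor$ traits with mean $(\theta_i+\epsilon\xi_i)/n$ in class 1, mean $\theta_i/n$ in class 2, and mean zero in the other classes. This population belongs to $\mathcal S_1$. In classes 1 and 2, the probability of an empty observation tends to $e^{-w}$, where $w=\sum_i\theta_i/8$.

For $a,b\in\{1,2\}$, consider the event that $Z^*$ consists of a single trait at level one, whose training totals in classes 1 and 2 are $(a,b)$. Let $\Pi_j(a,b)$ be its probability given the training totals and $Y=j$. By the Poisson limit and the law of large numbers, in probability,
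$$\Pi_1(a,b)-\Pi_2(a,b)\longrightarrow\frac{\epsilon e^{-w}}8\sum_i\xi_i\,\mathrm{Poi}(a;\theta_i+\epsilon\xi_i)\,\mathrm{Poi}(b;\theta_i)=\frac{\epsilon e^{-w}}{8\,a!\,b!}\{(-1)^{a+b}+O(\epsilon)\}.$$
Also $\Pi_j=0$ for $j\ge3$. Call class 1 *correct* when $a=b$, and class 2 correct when $a\ne b$. With probability tending to one, for all four pairs the value of $\Pi$ for the correct class exceeds that for every other class by a fixed $c'>0$.

Let $\phi$ be class-by-class, and condition on the training totals. By sufficiency, traits with the same total in class $j$ are exchangeable within that class's training data, and different classes are independent. Hence, for a test observation of the above kind, $\Psi_1$ has a law depending only on $a$, and $\Psi_2$ is independent of it with a law depending only on $b$. The other scores are constants.

Let $\Psi_1^1,\Psi_1^2,\Psi_2^1,\Psi_2^2$ be independent variables with these laws, and let $\succ$ be the strict order induced by the tie-breaking rule. Correct decisions for all four pairs would require
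$$\Psi_1^1\succ\Psi_2^1\succ\Psi_1^2\succ\Psi_2^2\succ\Psi_1^1,$$
which is impossible. So the four conditional probabilities of an incorrect decision sum to at least one.

Modify $\phi$ to return the correct class on these four events. The modified classifier is label-invariant, and its error is smaller by at least $c'/g-o(1)$, uniformly in $\phi$. ∎
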